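# A sharp lower bound for averages of independently randomized histograms on the line

Claude

*Autonomous unpublished manuscript*

**Keywords:** Density estimation; Histogram; Bagging; Data-dependent partitions; Lower bound; Chernoff's distribution

**Abstract.** Random average shifted histograms, their variants on data-driven grids, and bagged histograms all average $M$ histograms that are i.i.d. given a sample of size $n$. Let $f$ be a square integrable, piecewise $C^1$ density on the line, and let $M\to\infty$ with $M=o(\sqrt n)$. Every such average is shown to have mean integrated squared error asymptotically at least $\kappa\,(nM)^{-2/3}\int|ff'|^{2/3}$, however the breakpoints depend on the data or on $f$. Here $\kappa\approx1.255$ is $3\cdot2^{2/3}$ times the variance of Chernoff's distribution. An explicit data-driven algorithm attains this constant for densities on $[0,1]$ of known Hölder smoothness $\beta>1$, provided $M=o(n^{(\beta-1)/(2\beta+1)}/\log^3n)$. For such densities with a bounded number of monotone pieces, order $n^{(\beta-1)/(2\beta+1)}$ histograms are necessary and sufficient for the minimax rate. For positive $C^1$ densities on $[0,1]$ with positive derivative, a weaker lower bound is proved without independence.

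## 1. Introduction

Bagging and random forests improve a crude estimator by averaging randomized copies of it (Breiman, 1996, 2001). Bourel, Fraiman and Ghattas (2014) applied this principle to density estimation. Their estimator, *RASH*, is the mean of $M$ histograms whose grids are shifted independently at random. They also shift grids fitted to the data (*RASHG* and *RASHC*), and leave the theory for such grids open. Their theorems treat one shifted histogram at a time, so they do not measure the gain from averaging.

This gain is well understood when the breakpoints ignore the data. The analysis of a randomly shifted grid by Arlot and Genuer (2014), in regression, leads to the error $n^{-2/3}M^{-1/3}+n^{-4/5}$. The kernel rate $n^{-4/5}$ then takes $n^{2/5}$ histograms. Other data-independent ensembles are studied by Hang (2019), Mourtada et al. (2020) and Mahler (2026). Lower bounds for adaptive ensembles exist for greedy splitting (Tan et al., 2024). We know of none that gives the dependence on $M$ for arbitrary data-dependent breakpoints.

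We determine how far RASH can be improved in dimension one by changing the law of its breakpoints. For $M\to\infty$ with $M=o(\sqrt n)$, no law has asymptotically smaller error than

$$\kappa\,(nM)^{-2/3}\int|ff'|^{2/3},\qquad \kappa=3\cdot2^{2/3}\,\mathbb EZ^2\approx1.255. \tag{1}$$

Here $Z$ is the maximizer of $\mathbb B(t)-t^2$ for a two-sided Brownian motion $\mathbb B$, and $\mathbb EZ^2\approx0.26356$ (Groeneboom and Wellner, 2001). For smooth densities on $[0,1]$, and $M$ in a range determined by the smoothness, we construct a law that attains (1).

There are two notable consequences. For twice smooth densities with boundedly many monotone pieces, looking at the data lowers the number of histograms needed for the kernel rate from $n^{2/5}$ to $n^{1/5}$, and no further. For the Gaussian density, with $M\to\infty$ and $M=o(n^{1/5})$, every law has asymptotically at least $1.77$ times the error of a well-tuned average shifted histogram (*ASH*; Scott, 1985) with the same $M$.

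Both bounds come from one observation. Where $f$ increases, the distribution function of a histogram lies essentially above the empirical one, and the area between the two is controlled by the histogram's squared error. A smooth ensemble mean must therefore pass above the noise, and it pays for the enclosed area in Monte Carlo variance. This is an obstacle problem, which can be solved exactly.

Section 2 defines the ensembles and Section 3 presents the algorithm. Section 4 states the results, and Section 5 applies them to examples. The proofs are in the Appendix.

## 2. Some ensembles of histograms

Let $X_1,\dots,X_n$ be i.i.d. with density $f\in L^2(\mathbb R)$, distribution function $F$ and empirical distribution function $F_n$. We write $\|\cdot\|$ for the $L^2$ norm, and

$$W=F_n-F,\qquad r=(nM)^{-2/3},\qquad \ell=\frac{\log n}{n}.$$

The symbols $\mathbb E^*$ and $\mathbb P^*$ indicate conditioning on the sample.

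### 2.1. Histogram

Consider a partition of $\mathbb R$ into finitely many intervals of positive length, called bins. A breakpoint may belong to either adjacent bin. The histogram $H$ equals $\#\{i:X_i\in B\}/(n|B|)$ on a bounded bin $B$, and zero on an unbounded one. Under regularity conditions, the best deterministic partition has error $(3/4)^{2/3}n^{-2/3}\int|ff'|^{2/3}$ to first order (Kogure, 1987).

### 2.2. Random breakpoints

A *plain rule* assigns to each sample a probability law on partitions. It draws a partition from this law and returns the histogram of the sample. A *bagged rule* first draws a bootstrap sample of size $n$. It then draws a partition, which may depend on both samples, and returns the histogram of the bootstrap sample.

A *rule* is of either kind. It may depend on $n$ and $M$ and, unless stated otherwise, on $f$. The estimator is

$$\widehat f_M=\frac1M\sum_{m=1}^MH_m,\qquad \mathrm{MISE}=\mathbb E\|\widehat f_M-f\|^2,$$

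where the $H_m$ are conditionally independent draws from the rule. This covers RASH, RASHG, RASHC and the bagged histograms of Bourel and Ghattas (2013). With $\bar H=\mathbb E^*H$, we have pointwise

$$\mathbb E^*(\widehat f_M-f)^2=(\bar H-f)^2+\frac{\mathbb E^*(H-\bar H)^2}{M}=\Big(1-\frac1M\Big)(\bar H-f)^2+\frac{\mathbb E^*(H-f)^2}{M}. \tag{2}$$

### 2.3. Breakpoints that ignore the data

For comparison, we record that the order found by Arlot and Genuer for a shifted grid cannot be improved without using the data.

**Proposition 1.** *Suppose that $f$ is $C^1$ and nonconstant on some interval. There is $c>0$ such that, for $M\le n$, every plain rule whose partition is independent of the sample has $\mathrm{MISE}\ge c\,n^{-2/3}M^{-1/3}$.*

## 3. The convex hull algorithm

The algorithm applies to densities on $[0,1]$ and starts from a *pilot* estimate $g$. The pilot comes with a division of $[0,1]$ into at most $K$ intervals, called blocks. On each block $g$ is monotone and $C^1$ up to the endpoints. The blocks may depend on the sample, $g$ may jump between them, and $g'$ denotes the blockwise derivative. We always include the points $j/\lceil\log n\rceil$ among the block endpoints.

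Call a closed set $\mathcal C\subset[a,b]$ *admissible* if it contains $a$ and $b$ and misses some interval $(X_i-\delta,X_i)$ for each $X_i\in(a,b]$. Each such observation then lies in $(x,y]$ for a component $(x,y)$ of $[a,b]\setminus\mathcal C$. These intervals $(x,y]$, together with the observation-free intervals that remain, form the finite partition of $(a,b]$ *generated by* $\mathcal C$. Its histogram has a primitive that equals $F_n$ on $\mathcal C$ and is linear in between.

> 1. Treat each block $[a_0,b_0]$ of length at least $3\ell$ as follows. If $g$ is not nondecreasing on it, first reflect the line.
>    - (a) Put $b=b_0-\ell$, and let $a$ be the smallest maximizer of $F_n(t)-t\log n$ on $[a_0+\ell,b]$. Call $(a,b]$ a *core*.
>    - (b) Let $P$ be a primitive of $(1+\frac1{2M})g$. Let $\Lambda$ be the least concave majorant of $F_n-P$ on $[a,b]$, and put $T=P+\Lambda$.
>    - (c) Cut the core into *pieces*, using the partition generated by $\{T=F_n\}$.
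> 2. For $m=1,\dots,M$:
>    - (a) Draw $\lambda_m$ uniformly from $(0,1)$.
>    - (b) On the closure of each piece, find the set where $T-\lambda_mF_n$ touches its greatest convex minorant. Use the bins generated by this set.
>    - (c) Use each component of $[0,1]$ outside the cores as one further bin. Let $H_m$ be the resulting histogram.
> 3. Output $\widehat f_M=M^{-1}\sum_mH_m$.

**Fig. 1.** The convex hull algorithm.

The contact sets in 1(c) and 2(b) are admissible. Indeed, $F_n-P$ is upper semicontinuous and jumps up at each observation, while its concave majorant is continuous. The same argument applies to $\lambda F_n-T$.

Like RASH, this is a plain rule that uses one random number per histogram. Its purpose is to show that the lower bound is sharp. We do not claim that it improves on its pilot.

## 4. Asymptotic results

### 4.1. Lower bound

**Theorem 1** (*Lower bound*). *Suppose that $f$ is $C^1$ on an open set $\mathcal O$, and put $Q(f)=\int_{\mathcal O}|ff'|^{2/3}$.*

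(i) *If $M\to\infty$ and $M=o(\sqrt n)$, every sequence of rules satisfies*
$$\liminf_{n\to\infty}\,(nM)^{2/3}\,\mathrm{MISE}\ge\kappa\,Q(f).$$

(ii) *If $Q(f)>0$, there is $c>0$ such that every rule has $\mathrm{MISE}\ge c\,(nM)^{-2/3}$ whenever $1\le M\le c\sqrt n$.*

The constant comes from a problem for Brownian motion. Define

$$V_S=\inf\Big\{\int_0^S\big[u'^2+4(u-\mathbb B)\big]:\ u\text{ absolutely continuous},\ u\ge\mathbb B\text{ on }[0,S]\Big\}.$$

Let $\Xi(t)$ be $t^2$ plus the least concave majorant on $\mathbb R$ of $\mathbb B(t)-t^2$, and let $\Xi'$ be its right derivative.

**Lemma 1.** *The law of $(\Xi'(t),\,\Xi(t)-\mathbb B(t))$ does not depend on $t$ and has all moments. Moreover,*
$$\mathbb E\,\Xi'(t)^2=4\mathbb EZ^2,\qquad \mathbb E[\Xi(t)-\mathbb B(t)]=2\mathbb EZ^2,\qquad \kappa_S:=4^{-2/3}\,\frac{\mathbb EV_S}{S}\xrightarrow[S\to\infty]{}\kappa .$$

This concave majorant and the law of its slope are classical (Groeneboom, 1989), and we claim no novelty for the two moment identities. Lifshits and Nikitin (2023) study minimal-energy majorants of Brownian motion without the area term.

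### 4.2. Sharpness of the constant

**Theorem 2** (*Attainment*). *Let $f\in C^1[0,1]$ be a density on $[0,1]$, and use the convex hull algorithm.*

(i) *Suppose that $\|f\|_\infty$, $\|f'\|_\infty$ and $\mathbb E\|g'\|^2$ are at most $A$. Then, for $n\ge n_0(A)$ and all $M\ge1$,*
$$\mathrm{MISE}\le C(A)\Big\{(nM)^{-2/3}+\mathbb E\|g-f\|^2+\frac{K\log^2n}{n}\Big\}.$$

(ii) *Suppose that $M\to\infty$, $\mathbb E\|g'-f'\|^2\to0$ and $\mathbb E\|g-f\|^2+K\log^2n/n=o(r)$. Then*
$$(nM)^{2/3}\,\mathrm{MISE}\to\kappa\int_0^1|ff'|^{2/3}. \tag{3}$$

The proof rests on an exact decomposition into histograms.

**Lemma 2.** *Let $T\in C^2[x,y]$ be convex, with $T\ge F_n$ and equality at $x$ and $y$. For $0<\lambda<1$, let $H_\lambda$ be the histogram on $(x,y]$ generated by the set where $T-\lambda F_n$ touches its greatest convex minorant. Then*
$$\int_0^1H_\lambda\,d\lambda=T'\ \text{ a.e.},\qquad \int_0^1\!\!\int_x^y(H_\lambda-T')^2\,dt\,d\lambda\le\int_x^y(T-F_n)\,T''.$$

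If $F_n$ is replaced by a convex function, the existence of such a mixture follows from Kleiner et al. (2021). Convex hulls of differences are used in a similar way in martingale transport (Beiglböck et al., 2022). Here $F_n$ is a step function, and we also need the variance of the mixture.

### 4.3. Rates of convergence and number of histograms

Let $\beta>1$, $L\ge2$ and $d=\lceil\beta\rceil-1$. Let $\mathcal H(\beta,L)$ consist of the densities on $[0,1]$ whose derivatives of orders $0,\dots,d$ are bounded by $L$, with $f^{(d)}$ Hölder of exponent $\beta-d$ and constant $L$. Let $\mathcal H_k(\beta,L)$ be the subclass with at most $k$ monotone pieces. Put
$$M_n^*=n^{(\beta-1)/(2\beta+1)}.$$

**Theorem 3** (*Ensemble size*).

(i) *Let the pilot be the orthogonal projection estimator on piecewise polynomials of degree $d$ over $\lceil n^{1/(2\beta+1)}\rceil$ equal cells. Then (3) holds for every $f\in\mathcal H(\beta,L)$, provided $M\to\infty$ and $M=o(M_n^*/\log^3n)$.*

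(ii) *Fix $k\ge1$. For large $n$, uniformly in $M\ge1$,*
$$\inf\ \sup_{f\in\mathcal H_k(\beta,L)}\mathrm{MISE}\ \asymp\ (nM)^{-2/3}+n^{-2\beta/(2\beta+1)},$$
*where the infimum is over rules that do not depend on $f$.*

**Remark 1.** On $\mathcal H_k(\beta,L)$, the minimax rate is thus attainable exactly when $M$ is at least of order $M_n^*$. For $\beta=2$ this is $n^{1/5}$. By Proposition 1, plain rules with data-independent breakpoints need order $n^{2/5}$.

### 4.4. Jointly chosen breakpoints

Without independence, (2) is no longer available. An equally weighted average still needs polynomially many histograms to reach the kernel rate.

**Theorem 4** (*No independence*). *Let $f\in C^1[0,1]$ be a density with $f>0$ and $f'>0$ on $[0,1]$. Suppose that $M^{12}\log^4n=o(n)$. There is $c>0$ such that, with probability tending to one, all choices of $M$ partitions of $[0,1]$ give histograms of the sample satisfying*
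$$\Big\|\frac1M\sum_{m=1}^MH_m-f\Big\|^2\ge\frac{c}{n^{2/3}M^4(\log n)^{4/3}}.$$

**Remark 2.** For these densities the rate $n^{-4/5}$ therefore requires $M\ge n^{1/30-o(1)}$, even if the breakpoints are optimized jointly with knowledge of $f$. We do not claim that this exponent is sharp.

## 5. Examples

Table 1 evaluates Theorem 1 for three models of Bourel et al. (2014).

**Table 1.** Asymptotic lower bound on $(nM)^{2/3}\,\mathrm{MISE}$.

| Model | $Q(f)$ | $\kappa Q(f)$ |
|---|---|---|
| $\mathcal M_1$, standard Gaussian | $(2\pi)^{-2/3}(3/2)^{5/6}\,\Gamma(5/6)$ | 0.583 |
| $\mathcal M_2$, standard exponential | $3/4$ | 0.941 |
| $\mathcal M_{11}$, triangular on $[0,2]$ | $6/5$ | 1.506 |

Now consider ASH with bin width $h$ and $M$ equally spaced shifts, for $f$ with two square integrable derivatives on $\mathbb R$. We recall the calculation of Scott (1985). The integrated variance is at most $\frac{2}{3nh}(1+\frac1{2M^2})$. Put $\delta=h/M$, and let $\Pi$ denote averaging over the cells of length $\delta$. The mean of ASH is $\Pi\sum_{|j|<M}M^{-2}(M-|j|)f(\cdot+j\delta)$. Hence the bias has norm at most $\|\Pi f-f\|+h^2\|f''\|/12$, where $\|\Pi f-f\|^2\sim\delta^2\|f'\|^2/12$.

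Take $h^3=4M^2/(n\|f'\|^2)$, with $M\to\infty$ and $M=o(n^{1/5})$. Then
$$\limsup\,(nM)^{2/3}\,\mathrm{MISE}_{ASH}\le(\|f'\|^2/4)^{1/3}.$$

For the Gaussian density the right side is about $0.328$, against $0.583$ in Table 1. In this regime every rule is therefore asymptotically worse than ASH by a factor of at least $1.77$. The simulations of Bourel et al. use $M=150$ and $n\le1000$, which lies outside this regime.

## 6. Conclusion

For smooth densities on $[0,1]$, and $M$ in the range of Theorem 3(i), the smallest error of an average of conditionally i.i.d. histograms is given to first order by (1). In order of magnitude, the best randomization is worth exactly a multiplication of the sample size by $M$. Neither the bootstrap nor knowledge of the density improves the constant. We leave open the constant for fixed $M$, the sharp exponent in Theorem 4, and the multivariate case.

## Appendix

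The constants $c,C$ may change from line to line. We use three standard facts.

First, by Komlós et al. (1975), the sample and $\mathbb B$ can be defined on one probability space so that, with $\xi=\mathbb B(1)$,
$$W=n^{-1/2}(\mathbb B\circ F-\xi F)+R_n,\qquad \mathbb E\|R_n\|_\infty^2\le C\ell^2. \tag{4}$$

Second, let $f$ be a bounded density on $[0,1]$. Bernstein's inequality on a grid of mesh $1/n$ gives an event $\Omega$, of probability at least $1-n^{-2}$, on which
$$|W(t)-W(s)|\le\omega(|t-s|)\ \text{ for all }s,t,\qquad \omega(u)=C_0(\sqrt{\ell u}+\ell). \tag{5}$$
Here $C_0\ge1$ depends only on a bound for $\|f\|_\infty$.

Third, if $f$ is $C^1$ with $|f'|\ge\theta$ on an interval $B$, then every constant $z$ satisfies
$$\int_B(z-f)^2\ge\theta^2|B|^3/12. \tag{6}$$

**Proof of Proposition 1.** Choose a bounded interval $J$ on which $f\ge\theta$ and $|f'|\ge\theta$ for some $\theta>0$. Let $I$ be its middle third and $B(x)$ the bin containing $x$. Define
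$$h^2=\frac4{|I|}\int_J\mathbb E|B(x)\cap J|^2\,dx.$$
By (2) and (6), $\mathrm{MISE}\ge ch^2/M$. Since $M\le n$, this suffices if $h\ge|J|/16$.

Otherwise, by Markov's inequality, $\mathbb P(B(x)\subset[x-h,x+h])\ge1/2$ for $x$ in at least half of $I$. Write $\bar H(x)=n^{-1}\sum_ik(x,X_i)$, where $k(x,y)=\mathbb E[\mathbf 1_{B(x)}(y)/|B(x)|]$. For these $x$, the function $k(x,\cdot)$ has mass at most $1$, of which at least $1/2$ lies in $[x-h,x+h]\subset J$. Hence
$$n\operatorname{Var}\bar H(x)\ge\theta\min_z\int_J(k(x,y)-z)^2dy\ge\theta\Big(\frac1{8h}-\frac1{|J|}\Big)\ge\frac{\theta}{16h}.$$
Thus $\mathrm{MISE}\ge c\max\{h^2/M,\,1/(nh)\}\ge cn^{-2/3}M^{-1/3}$. □

**Proof of Lemma 1.** Taking the concave majorant commutes with adding an affine function. So $\Xi(t+\cdot)-\mathbb B(t)$ is the process $\Xi$ built from $\mathbb B(t+\cdot)-\mathbb B(t)$, which proves stationarity.

Almost surely, $\Xi'(0)>x$ exactly when the maximizer of $\mathbb B(t)-t^2-xt$ is positive. That maximizer has the law of $Z-x/2$, so $\Xi'(0)$ has the law of $2Z$. Also $0\le\Xi(0)\le\max_t(\mathbb B(t)-t^2)$. All moments are therefore finite. Put $\alpha=4\mathbb EZ^2$ and $\gamma=\mathbb E\,\Xi(0)$.

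Let $Y(u)$ denote the integral defining $V_S$, and put $Y_0=Y(\Xi)$, so that $\mathbb EY_0=(\alpha+4\gamma)S$. Take $u\ge\mathbb B$ with $Y(u)\le Y_0$, and put $v=u-\Xi$. Then
$$\int_0^S|v|\le\int_0^S(u-\mathbb B)+\int_0^S(\Xi-\mathbb B)\le Y_0/2.$$
We have $d\Xi'=2\,dt-d\nu$, where $\nu\ge0$ is carried by $\{\Xi=\mathbb B\}$. On that set $v\ge0$. Integration by parts gives
$$Y(u)-Y_0=\|v'\|^2+2[\Xi'v]_0^S+2\int v\,d\nu\ge\|v'\|^2-2A\max\{|v(0)|,|v(S)|\},$$
where $A=|\Xi'(0)|+|\Xi'(S)|$. For $0<R\le S$, the maximum is at most $Y_0/(2R)+\sqrt R\,\|v'\|$. Therefore
$$Y_0\ge V_S\ge Y_0-AY_0/R-A^2R.$$
Since $\mathbb E[AY_0]\le CS$, the choice $R=\sqrt S$ gives $\mathbb EV_S/S\to\alpha+4\gamma$.

Finally, $\sqrt\tau\,\Xi(t/\tau)$ majorizes the Brownian motion $\sqrt\tau\,\mathbb B(t/\tau)$. Hence $\alpha+4\gamma\le\alpha/\tau+4\gamma\sqrt\tau$ for every $\tau>0$. Differentiating at $\tau=1$ gives $\gamma=\alpha/2$. The limit is thus $12\,\mathbb EZ^2=4^{2/3}\kappa$. □

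We next transfer Lemma 1 to the empirical process. Given an interval $J$, a constant $c_0>0$ and a function $v$, put
$$D_v(t)=\sup_{s\in J}\big\{|v(s)-v(t)|-c_0(s-t)^2\big\}.$$

**Lemma 3.** *Let $I\subset J$ be bounded intervals, with $f$ continuous and $0<f_-\le f\le f_+$ on $J$. Let $\mu\to0$ with $\mu\sqrt n\to\infty$, and put $\tau=(4f_-f_+/(\mu\sqrt n))^{2/3}$. Fix $S\ge1$, and take as many consecutive intervals $I_k\subset I$ of probability $S\tau$ as will fit.*

(i) *Uniformly over functions $v\ge W$ that are absolutely continuous on each $I_k$,*
$$\sum_k\int_{I_k}\big[v'^2+\mu(v-W)\big]\ge(\kappa_S-o_P(1))\,|I|\Big(\frac{f_-^2\,\mu}{f_+\,n}\Big)^{2/3}.$$

(ii) $\mu\sum_k|I_k|\sup_{I_k}D_W=o_P\big((\mu/n)^{2/3}\big)$.

**Proof.** Note that $\tau\to0$ and
$$\frac1{n\tau}\asymp\mu\sqrt{\tau/n}\asymp(\mu/n)^{2/3}.$$
Both $1/n$ and $\mu\ell$ are negligible on this scale. Put $\widetilde W=n^{-1/2}\mathbb B\circ F$, and let $t_k$ be the left endpoint of $I_k$. Change variables by
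$$F(t)=F(t_k)+\tau s,\qquad \widetilde W(t)-\widetilde W(t_k)=\sqrt{\tau/n}\;\mathbb B_k(s).$$
The Brownian motions $\mathbb B_k$ are independent on $[0,S]$.

(i) By (4), $\tilde v=v+n^{-1/2}\xi F+\|R_n\|_\infty$ majorizes $\widetilde W$. Replacing $(v,W)$ by $(\tilde v,\widetilde W)$ changes the norm of the derivative by $O_P(n^{-1/2})$ and the area by $O_P(\ell)$. So it suffices to treat the latter pair.

Write $\tilde v(t)-\widetilde W(t_k)=\sqrt{\tau/n}\,u(s)$. The $k$th integral is at least
$$\frac{f_-}n\int_0^Su'^2+\frac{\mu\tau^{3/2}}{f_+\sqrt n}\int_0^S(u-\mathbb B_k)\ \ge\ \frac{f_-}{n}V_S(\mathbb B_k).$$
There are at least $f_-|I|/(S\tau)-1$ intervals, and the law of large numbers gives (i).

(ii) Use half of the quadratic penalty to absorb the term $n^{-1/2}\xi F$ in (4). This gives, uniformly in $k$,
$$\sup_{I_k}D_W\le O_P(\ell)+\sqrt{\tau/n}\sup_{0\le s\le S,\ s'\in\mathbb R}\Big\{|\mathbb B_k(s')-\mathbb B_k(s)|-\frac c\mu(s'-s)^2\Big\}.$$
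The expectation of the last supremum does not depend on $k$. It tends to zero by dominated convergence. □

**Proof of Theorem 1.** (i) Let $J$ be a bounded open interval with closure in $\mathcal O$, on which $0<f_-\le f\le f_+$ and $|f'|\ge\theta>0$. Let $I\subset J$ be a compact interval, and put $\rho=\mathbb E^*\int_J(\widehat f_M-f)^2$. We prove that
$$\liminf\mathbb E\rho/r\ \ge\ A:=\kappa|I|(f_-^2\theta/f_+)^{2/3}. \tag{7}$$
Summing (7) over finitely many short disjoint intervals, and approximating $Q(f)$ by Riemann sums, then proves (i).

By reflection we may assume $f'\ge\theta$. Steps 1–4 take place on the event $\{\rho\le Ar\}$.

*Step 1: removing long bins.* Let $\mathcal G$ be the event that every bin meeting $I$ has its closure in $J$. Outside $\mathcal G$, (6) gives $\int_J(H-f)^2\ge c$. By (2), $\mathbb E^*\int_J(H-f)^2\le AMr$. Hence
$$q:=\mathbb P^*(\mathcal G^c)\le CMr\to0.$$
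By Cauchy–Schwarz, the $L^2(J)$ norm of $\mathbb E^*[(H-f)\mathbf 1_{\mathcal G^c}]$ is at most $CMr$. This is $o(\sqrt r)$ because $M=o(\sqrt n)$. Writing $\mathbb E^\circ=\mathbb E^*[\,\cdot\mid\mathcal G]$, we obtain from (2)
$$\rho\ge\int_I(\mathbb E^\circ H-f)^2+\frac1M\,\mathbb E^\circ\!\int_J(H-f)^2-o(r). \tag{8}$$

*Step 2: one histogram.* Let $F_n^*$ be the empirical distribution function of the sample that is counted, and put $W^*=F_n^*-F_n$. For a plain rule, $W^*=0$.

On $\mathcal G$, consider a bin meeting $I$, with endpoints $x<y$. Let $G$ be the primitive of $H$ whose value at each breakpoint is the $F_n^*$-mass of the bins to its left. That value is either $F_n^*$ or its left limit. Let $\Delta$ be the chord of $F$ over the bin, minus $F$. Then
$$\Delta(t)\ge\frac\theta2(t-x)(y-t),\qquad \int_x^y(H-f)^2\ge\int_x^y\Delta'^2=\int_x^y\Delta f'\ge\theta\int_x^y\Delta. \tag{9}$$

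For any $v$, the linear interpolant of its values or left limits at $x$ and $y$ differs from $v(t)$ by at most
$$D_v(t)+c_0\,\frac{(y-t)(t-x)^2+(t-x)(y-t)^2}{y-x}=D_v(t)+c_0(t-x)(y-t).$$
Fix $\eta\in(0,1)$ and take $c_0=\eta\theta/4$. Applying this bound to $W$ and $W^*$ gives
$$|G-F_n^*-\Delta|\le\eta\Delta+D_W+D_{W^*}\quad\text{on }I. \tag{10}$$

*Step 3: the bootstrap terms.* We claim that
$$b_n:=\sup_I\big(|\mathbb E^\circ W^*|+\mathbb E^\circ D_{W^*}\big)=o_P(Mr).$$
Since $\mathbb E^*W^*=0$ and $\mathbb E^*(W^*)^2\le1/n$, we have $|\mathbb E^\circ W^*|\le\sqrt{q/n}/(1-q)=o(Mr)$.

With probability tending to one, $\|W\|_\infty\le n^{-1/3}$. Then, for $h\ge n^{-1/3}$, every subinterval of $J$ of length at most $2h$ has empirical mass at most $Ch$. Let $\omega^*(h)$ be the supremum of $|W^*(s)-W^*(t)|$ over $s\in J$ with $|s-t|\le h$. The $L^2$ maximal inequality for the uniform empirical process gives $\mathbb E^*\omega^*(h)^2\le Ch/n$. With $h_j=2^jn^{-1/3}$,
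$$D_{W^*}(t)\le\omega^*(h_0)+\sum_{j\ge1}\big(\omega^*(h_j)-ch_j^2\big)_+\le\omega^*(h_0)+C\sum_{j\ge1}\frac{\omega^*(h_j)^2}{h_j^2}.$$
So $\mathbb E^*D_{W^*}(t)\le Cn^{-2/3}$ uniformly in $t$. This is $o(Mr)$ because $M\to\infty$, which proves the claim.

*Step 4: the obstacle problem.* Apply Lemma 3 with $\mu=\theta/((1+\eta)M)$. On $I_k$ put
$$D_k=\sup_{I_k}D_W,\qquad v=\mathbb E^\circ G-F+D_k+b_n.$$
Then $v'=\mathbb E^\circ H-f$, and (10) gives
$$0\le v-W\le(1+\eta)\,\mathbb E^\circ\Delta+2(D_k+b_n).$$
By (8), (9), Step 3 and Lemma 3(ii),
$$\sum_k\int_{I_k}\big[v'^2+\mu(v-W)\big]\le\rho+o_P(r).$$
Lemma 3(i) now yields $\rho/r\ge(1+\eta)^{-2/3}(\kappa_S/\kappa)A-o_P(1)$ on $\{\rho\le Ar\}$. Outside that event, $\rho/r>A$. Apply Fatou's lemma, then let $S\to\infty$ and $\eta\to0$. This proves (7).

(ii) If the statement fails, there is a sequence of rules with $M/\sqrt n\to0$ and $(nM)^{2/3}\mathrm{MISE}\to0$. Keep these rules, and multiply the number of draws by integers tending to infinity. By (2), the error does not increase. If the integers grow slowly enough, both limits persist, contradicting (i). □

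**Proof of Lemma 2.** Let $\Phi_\lambda$ be the greatest convex minorant of $T-\lambda F_n$. Let $G_\lambda$ be the linear interpolant of $F_n$ on the contact set, so that $H_\lambda$ is the left derivative of $G_\lambda$.

Fix $t$ and $\lambda$. Write $t=pt_-+(1-p)t_+$, where $t_-\le t\le t_+$ are the nearest contact points. For every $\lambda'$,
$$\Phi_{\lambda'}(t)\le p\,(T-\lambda'F_n)(t_-)+(1-p)(T-\lambda'F_n)(t_+)=\Phi_\lambda(t)-(\lambda'-\lambda)G_\lambda(t).$$
The Lipschitz function $\lambda\mapsto\Phi_\lambda(t)$ therefore has derivative $-G_\lambda(t)$ almost everywhere. The hypotheses give $\Phi_0=T$ and $\Phi_1=0$. Hence $T=\int_0^1G_\lambda\,d\lambda$, and Fubini's theorem proves the first statement.

Fatou's lemma, applied to left difference quotients, gives $\int_0^1H_\lambda(t)\,d\lambda\le T'(t)$ at every $t\in(x,y]$. Every histogram of the sample satisfies $\int H^2=\int H\,dF_n$, bin by bin. The variance in the second statement is thus at most
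$$\int_{(x,y]}T'\,dF_n-\int_x^yT'^2=\int_{(x,y]}T'\,d(F_n-T)=\int_x^y(T-F_n)\,T''.\qquad\square$$

**Proof of Theorem 2.** Put $\varepsilon=1/(2M)$, fix $\eta\in(0,1]$, and let $n$ be large. In Steps 1–3 we consider a core $(a,b]$ on which $g$ is nondecreasing. The other cores are symmetric.

*Step 1: the conditional error.* On a piece containing an observation, $\Lambda$ is affine, so $T''=(1+\varepsilon)g'\ge0$. On an observation-free piece, $F_n-P$ is concave and touches $\Lambda$ at both ends, so $T=F_n$ is constant. Lemma 2 therefore applies to each piece. Together with the first identity in (2), it gives
$$\mathbb E^*\!\int_a^b(\widehat f_M-g)^2\le(1+\varepsilon)\Psi(T),\qquad \Psi(U):=\int_a^b\Big[(U'-g)^2+\frac{g'}M(U-F_n)\Big]. \tag{11}$$

*Step 2: $T$ minimizes $\Psi$.* By the choice of $a$,
$$F_n(t)\le F_n(a)+(t-a)\log n\quad\text{and}\quad F_n(t)\le F_n(b)\qquad\text{on }[a,b]. \tag{12}$$
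Hence $\Lambda'$ is bounded. Let $U\ge F_n$ be Lipschitz, with equality at $a$ and $b$, and put $v=U-T$. Since $T'-g=\Lambda'+\varepsilon g$,
$$\Psi(U)-\Psi(T)=\int v'^2+2\int\Lambda'v'+2\varepsilon\int(gv)'=\int v'^2+2\int v\,d(-\Lambda')\ge0.$$
The last inequality holds because $-d\Lambda'\ge0$ is carried by $\{T=F_n\}$, where $v\ge0$.

*Step 3: a competitor.* Put $\psi(s)=\min\{s\log n,\omega(s)\}$ on $\Omega$, and $\psi(s)=s\log n$ off $\Omega$. On $\Omega$ the two branches cross at a point of order $1/n$, so $\int_0^1\psi'^2\le C\log^2n/n$.

Given a Lipschitz function $u\ge W$, define
$$U(t)=F(t)+\min\big\{u(t),\ W(a)+\psi(t-a),\ W(b)+\psi(b-t)\big\}.$$
By (5), (12) and $\|f\|_\infty\le\log n$, all three entries majorize $W$. Thus $U$ is allowed in Step 2, and $0\le U-F_n\le u-W$. Moreover,
$$\int_a^b(U'-f)^2\le\int_a^bu'^2+2\int_0^{b-a}\psi'^2 .$$

*Step 4: summing over blocks.* On $\Omega$, an interval of length $h$ has empirical mass at most $C(h+\ell)$. The maximizer in step 1(a) of the algorithm therefore satisfies $a\le a_0+2\ell$. The bins outside the cores then have total length at most $3K\ell$. Each has length at least $\ell$, so their heights are bounded. Off $\Omega$, these bins contribute at most $Cn$ to the squared error.

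Let $\sigma(t)$ be $+$ on the nondecreasing blocks and $-$ on the others. Let $u^-\le W\le u^+$ be Lipschitz on each block. Combine Steps 1–3, using $(x+y)^2\le(1+\eta)x^2+C_\eta y^2$ twice to exchange $f$ and $g$. This gives
$$\mathrm{MISE}\le(1+\eta)^2(1+\varepsilon)\,\mathbb E\!\int_0^1\Big[\big((u^\sigma)'\big)^2+\frac{|g'|}M|u^\sigma-W|\Big]+C_\eta\Big(\mathbb E\|g-f\|^2+\frac{K\log^2n}n\Big). \tag{13}$$

*Step 5: choosing $u^\pm$.* On each cell $E$ of the grid $j/\lceil\log n\rceil$, put
$$p=\sup_Ef+\eta,\qquad w=\sup_E|f'|+\eta,\qquad \tau=\Big(\frac{4p^2M}{w\sqrt n}\Big)^{2/3}.$$
Let $\Xi^\pm$ be the process of Lemma 1 built from $\mathbb B^\pm(s)=\pm\tau^{-1/2}\mathbb B(\tau s)$. With $s=F(t)/\tau$, define
$$u^\pm(t)=\pm\sqrt{\tau/n}\;\Xi^\pm(s)-n^{-1/2}\xi F(t)\pm\|R_n\|_\infty,$$
$$Y^\pm(t)=\frac{p^2}{n\tau}\Big[(\Xi^\pm)'(s)^2+4\big(\Xi^\pm(s)-\mathbb B^\pm(s)\big)\Big].$$
By (4), $u^-\le W\le u^+$. By Lemma 1,
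$$\mathbb EY^\pm(t)=\kappa(pw)^{2/3}r,\qquad \mathbb EY^\pm(t)^2\le Cr^2 .$$

Note that $(w/M)\sqrt{\tau/n}=4p^2/(n\tau)$ and $|g'|/w\le1+|g'-f'|/\eta$. The integrand in (13) is therefore at most
$$(1+\eta)\Big(1+\frac{|g'-f'|}\eta\Big)Y^\sigma+\frac{C_\eta\xi^2}n+2|g'|\,\|R_n\|_\infty .$$
The last two terms have expected integral $O(\ell)$.

Let $\sigma_0(t)$ be the sign of $f'(t)$, taken as $+$ at zeros. If $\sigma\ne\sigma_0$ and $|f'|>\eta$, then $|g'-f'|>\eta$. Hence
$$\Big(1+\frac{|g'-f'|}\eta\Big)Y^\sigma\le Y^{\sigma_0}+(Y^++Y^-)\Big(\frac{2|g'-f'|}\eta+\mathbf 1_{\{|f'|\le\eta\}}\Big).$$
By Cauchy–Schwarz, the expected integral of the right side is at most
$$r\Big\{\kappa\int_0^1(pw)^{2/3}+C_\eta\big(\mathbb E\|g'-f'\|^2\big)^{1/2}+2\kappa\int_{\{|f'|\le\eta\}}(pw)^{2/3}\Big\}.$$

Taking $\eta=1$ proves (i). For (ii), let $n\to\infty$ and then $\eta\to0$, which gives the upper bound in (3). The assumptions of (ii) imply $M=o(\sqrt n)$, so Theorem 1 supplies the matching lower bound. □

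**Proof of Theorem 3.** (i) Let $N$ be the number of cells. The usual bias and variance bounds for piecewise polynomial projection give, uniformly over $\mathcal H(\beta,L)$,
$$\mathbb E\|g-f\|^2\le C\big(N^{-2\beta}+N/n\big),\qquad \mathbb E\|g'-f'\|^2\le C\big(N^{2-2\beta}+N^3/n\big)\to0.$$
We may take $K\le dN+\lceil\log n\rceil$. The condition on $M$ says that $n^{-2\beta/(2\beta+1)}\log^2n=o(r)$, so Theorem 2(ii) applies.

(ii) Let $g_0$ be the pilot in (i). Fix a finite $1/n$-net of $\mathcal H_k(\beta,L)$ in $L^2$, contained in that class, and let $g$ be a point of the net nearest to $g_0$. Then
$$\|g-f\|\le2\|g_0-f\|+1/n,\qquad \|g'\|\le L,\qquad K\le k+\lceil\log n\rceil.$$
Theorem 2(i) gives the upper bound.

For the lower bound, put $f_0(x)=x+1/2$. Every estimator has maximal risk at least $cn^{-2\beta/(2\beta+1)}$ over the standard family obtained by adding to $f_0$ mean-zero bumps of width $h\asymp n^{-1/(2\beta+1)}$ and height $ch^\beta$ (Assouad's method; Tsybakov, 2009, Chapter 2). Since $\beta>1$, these densities are increasing for large $n$ and belong to $\mathcal H_1(\beta,L)$.

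If $M\le c\sqrt n$, Theorem 1(ii) at $f_0$ gives the term $(nM)^{-2/3}$. For larger $M$ that term is $O(1/n)$ and is dominated by the other. □

**Proof of Theorem 4.** Work on $\Omega$, and put $\theta=\min f'$. Let $G$ and $\Delta$ now denote the averages, over the $M$ histograms, of the functions in Step 2 of the proof of Theorem 1. Put $e=G-F$, so that the error is $\|e'\|^2$. Apply (10) with $I=J=[0,1]$ and $\eta=1/2$. By (5), $D_W\le C\ell^{2/3}$, so
$$|e-W-\Delta|\le\Delta/2+C\ell^{2/3}. \tag{14}$$

We may assume $\|e'\|^2\le\ell^{2/3}/\log n$, since otherwise the conclusion holds. As $e(0)=0$, (14) gives $\sup\Delta\le C\ell^{1/3}=o(1/M)$. By (9), no bin is longer than $1/2$. Every bin of length at least $b$ therefore has an endpoint in $[b/2,1-b/2]$.

The function $\Phi=F+\Delta$ is convex. Each bin $B$ contributes at least $\theta|B|/(2M)$ to the jump of $\Phi'$ at each of its endpoints in $(0,1)$. The function $e-\Delta$ is an average of linear interpolants of $W$. Since $\omega$ is concave, its increments over a distance $u$ are at most $3\omega(u)$, which is at most $Cu^2$ when $u\ge\ell^{1/3}$.

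For such $u$, suppose $[x-u,x+2u]\subset[0,1]$, and let $\nu$ be the total jump of $\Phi'$ in $[x,x+u]$. Then
$$u\nu\le[\Phi(x+2u)-\Phi(x+u)]-[\Phi(x)-\Phi(x-u)]\le C_1u^2+\int_{x-u}^{x+2u}|e'|. \tag{15}$$

Let $b$ be dyadic, put $u=c_1b/M$ with $c_1=\min\{1/4,\theta/(4C_1)\}$, and suppose $u\ge\ell^{1/3}$. Let $N_b$ count the bins, over all histograms, with length in $[b,2b)$. Mark one endpoint of each in $[b/2,1-b/2]$, and divide $[0,1]$ into cells of length $u$.

A cell with $j\ge1$ marks has $\nu\ge2C_1ju$. By (15), the integral of $e'^2$ over this cell and its two neighbours is at least $cju^3$. Summing over cells gives $N_b(b/M)^3\le C\|e'\|^2$. These bins therefore contribute at most $CN_bb^3/M\le CM^2\|e'\|^2$ to $\int\Delta$.

There are $O(\log n)$ such values of $b$, and all remaining bins have length at most $CM\ell^{1/3}$. Hence $\int\Delta\le CM^2\ell^{2/3}$. By (14), the function $v=e+C\ell^{2/3}$ satisfies
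$$v\ge W,\qquad \int_0^1(v-W)\le C_2M^2\ell^{2/3}.$$

Take $\mu=c_3M^{-6}\log^{-2}n$, so that $\mu\to0$ and $\mu\sqrt n\to\infty$. Apply Lemma 3(i) with a fixed $S$ for which $\kappa_S>0$. With probability tending to one, simultaneously for all the partitions considered,
$$\|e'\|^2\ge c_2(\mu/n)^{2/3}-C_2\,\mu M^2\ell^{2/3}=\frac{c_2c_3^{2/3}-C_2c_3}{n^{2/3}M^4(\log n)^{4/3}}.$$
Here $c_2$ and $C_2$ do not depend on $c_3$, so the numerator is positive for small $c_3$. □
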